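# On the admissibility of equivariant predictors of exceedances

Claude

*Autonomous unpublished manuscript*

**Abstract** A new observation from a continuous population exceeds the $r$th smallest of $n$ earlier observations with probability $1-r/(n+1)$. Under squared error loss, this number is the best predictor of the exceedance that is equivariant under all increasing transformations. We prove that it is admissible if and only if $r(n+1-r)\le 2(n+1)$. When $r(n+1-r)\ge 10(n+1)$, we construct a location-scale equivariant predictor with strictly smaller risk for every continuous population. If the observations are only known to be exchangeable, no improvement exists for any $n$ and $r$. For predicting the rank of the new observation, a location-scale equivariant predictor can beat the uniform one for every continuous population if and only if $n\ge4$. Under Brier loss, the same predictor can also remove asymptotically all of the risk due to not knowing the population, whenever the population has a density.

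**Keywords** Admissibility · Conformal prediction · Exchangeability · Maximal invariant · Moment problem · Plotting position

## 1 Introduction

Let $X_1<\dots<X_n$ be the ordered values of a random sample from a continuous distribution function $F$, and let $W$ be a further observation. Zhou and Nayak (2015, Example 1) use the prediction of $Y_r=I(W>X_r)$ by a number in $[0,1]$ to motivate their framework for predictive equivariance. Under the location-scale group, the equivariant predictors are the functions of the maximal invariant
$$T=\Big(\frac{X_3-X_1}{X_2-X_1},\dots,\frac{X_n-X_1}{X_2-X_1}\Big),$$
and they find the best one, $\eta(T)$, for an exponential population. Its obvious competitor is the constant $\delta_0=1-r/(n+1)$, which needs no model. This constant underlies tolerance limits (Wilks 1941), the rule $A_n$ of Hill (1968) and conformal prediction (Vovk et al. 2005).

The advantage of $\eta(T)$ over $\delta_0$ is guaranteed only under the exponential model. We ask whether $T$ can be used without any model: *is there a function of $T$ that predicts $Y_r$ better than $\delta_0$ for every continuous $F$?* Behind this lies the more basic question of whether $\delta_0$ is admissible at all. We have not found either question in the literature.

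The closest earlier work is that of Brown (1988) and Yu (1989). They proved that best invariant estimators of the whole function $F$ can be inadmissible under Cramér–von Mises losses. Brown's improvement compares the observations with a fixed origin, and so it gives up location equivariance. Vovk (2025) uses fixed thresholds and independence to improve conformal $p$-values. Cover (1987) and Gravin et al. (2023) study when the rank of a hidden number can be guessed with probability above chance, a criterion that is linear in the forecast. Hill (1968) and Lane and Sudderth (1978) examine whether $A_n$ can be a posterior distribution. None of these results decides the admissibility of $\delta_0$.

In Sect. 2, we reduce admissibility to a problem with finitely many cells. Section 3 solves that problem for all $n$ and $r$, and treats exchangeable observations. In Sect. 4, we answer the question about $T$ affirmatively for all ranks not too close to the extremes. Section 5 considers all exceedances together, where we find the smallest sample size that permits an equivariant improvement and show that the improvement can be asymptotically complete. Section 6 records what remains open.

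## 2 Exceedance prediction with an unknown distribution

### 2.1 Two transformation groups

Let $\mathcal F$ be the class of continuous distribution functions and $\mathcal X=\{x:x_1<\dots<x_n\}$. Fix $1\le r\le n$ and put
$$s=n+1-r,\qquad c=r/(n+1).$$
A predictor is a Borel function $\delta:\mathcal X\to[0,1]$, with risk $R(\delta,F)=E_F(\delta(X)-Y_r)^2$.

An increasing bijection $h$ of $\mathbb R$, applied to all observations, leaves $Y_r$ unchanged. The equivariance criterion of Zhou and Nayak (2015) therefore reads $\delta(h(x))=\delta(x)$. The group of all such $h$ is transitive on $\mathcal X$. Its equivariant predictors are the constants, and the best of them is $\delta_0=1-c$. The location-scale subgroup allows all functions of $T$.

**Definition 1** A predictor $\delta$ dominates $\delta_0$ if $R(\delta,F)\le R(\delta_0,F)$ for all $F\in\mathcal F$, with strict inequality for some $F$. If no such $\delta$ exists, $\delta_0$ is admissible.

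Writing $\delta=\delta_0-\gamma$, we have
$$\Delta_F(\gamma):=R(\delta_0,F)-R(\delta,F)=E_F\big[2\gamma(X)\{F(X_r)-c\}-\gamma(X)^2\big].\tag{1}$$
Thus our problem is equivalent to estimating $F(X_r)$, the conditional coverage of $(-\infty,X_r]$, by the plotting position $r/(n+1)$.

Let $Z=(Z_0<\dots<Z_n)$ be the ordered values of all $n+1$ observations, and let $J=\#\{i:X_i<W\}$. For an increasing tuple $z$, let $z^j$ denote $z$ without its $(j+1)$th smallest point. Then $X=Z^J$, $Y_r=I(J\ge r)$, and $J$ is uniform on $\{0,\dots,n\}$ and independent of $Z$. These facts hold for every exchangeable law without ties. We shall use
$$K(M)=\sum_{j=0}^{M-1}\{I(j<r)-c\}=\frac{\min\{sM,\;r(n+1-M)\}}{n+1},\qquad 0\le M\le n+1.\tag{2}$$
Reflection of the real line interchanges $r$ and $s$ and changes the sign of $\gamma$.

### 2.2 Reduction to finitely many cells

Divide the line into $k$ consecutive cells with probabilities $p=(p_1,\dots,p_k)$, and let $\mathbf N=(N_1,\dots,N_k)$ be the sample counts. If $X_r$ lies in cell $i$, the conditional mean of $F(X_r)$ given $\mathbf N$ is
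$$\mu_{\mathbf N}(p)=p_1+\dots+p_{i-1}+p_i\,\frac{r-N_1-\dots-N_{i-1}}{N_i+1}.\tag{3}$$
For $\gamma=g_{\mathbf N}$, the gain (1) becomes
$$\Delta_p(g)=\sum_{\mathbf N}\binom n{\mathbf N}p^{\mathbf N}\big[2g_{\mathbf N}\{\mu_{\mathbf N}(p)-c\}-g_{\mathbf N}^2\big].\tag{4}$$

To pass from arbitrary predictors to these, we use the product Ramsey theorem (Graham et al. 1990, Sect. 5.1), applied to each count vector in turn.

**Lemma 1** *Given $k,n,m$ and a finite set of colours, there is an $m_0$ with the following property. Let $A_1,\dots,A_k$ be disjoint sets of size $m_0$, and colour the subsets of their union of size at most $n$. Then there are $A_i'\subset A_i$ of size $m$ such that the colour of a set $D\subset\bigcup A_i'$ depends only on the numbers $|D\cap A_i'|$.*

Restricting a rule to a set on which it is nearly invariant is an idea of Moran et al. (1985) and Yu and Chow (1991). For admissibility, the set must also retain a configuration at which the rule differs from $\delta_0$.

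**Lemma 2** *If $\delta_0$ is inadmissible, then for $k=n$ there is an array $g\ne0$ with $\Delta_p(g)\ge0$ for all $p$.*

*Proof* Let $\delta_0-\gamma$ dominate $\delta_0$, strictly at $F_0$. The quantile function of $F_0$ is strictly increasing, so it preserves ranks and carries continuous laws to continuous laws. After composing $\gamma$ with it, we may assume that $\Delta_F(\gamma)\ge0$ for all continuous $F$ on $(0,1)$, and that $B=\{|\gamma|\ge\eta\}\subset(0,1)^n$ has positive Lebesgue measure for some $\eta>0$.

Fix $m\ge n$. Take as colours the multiples of $1/m$ in $[-1,1]$, and let $m_0$ be as in Lemma 1. By the density theorem, there are disjoint intervals $I_1<\dots<I_n$ such that $B$ fills a proportion greater than $1-m_0^{-n}$ of their product. Draw $m_0$ independent uniform points from each interval. With positive probability, every $n$-tuple having one point in each interval belongs to $B$. With probability one, every increasing $n$-tuple of the points is a Lebesgue point of $\gamma$. Fix a realization with both properties.

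Colour each $n$-tuple by the value of $\gamma$ rounded to a multiple of $1/m$. Lemma 1 gives sets $A_i'\subset I_i$ of size $m$ and an array $g^{(m)}$, bounded by 1, such that $|\gamma-g^{(m)}_{\mathbf N}|\le1/m$ on all tuples from these sets with counts $\mathbf N$. In particular, $|g^{(m)}_{(1,\dots,1)}|\ge\eta-1/m$.

Given $p$, let $F$ spread mass $p_i/m$ uniformly over an interval of radius $\rho$ around each point of $A_i'$. Two sample values fall in the same small interval with probability at most $\binom n2/m$. The Lebesgue point property gives
$$\limsup_{\rho\to0}E_F|\gamma(X)-g^{(m)}_{\mathbf N}|\le(1+n^2)/m.$$
Hence $\Delta_p(g^{(m)})\ge-4(1+n^2)/m$ for all $p$. Any limit point of $g^{(m)}$ has the required properties. □

## 3 Admissibility of the distribution-free predictor

### 3.1 Two cells

Admissibility in binomial problems is known to be related to moment sequences (Johnson 1971; Skibinsky and Rukhin 1989). We first identify the sequence that is relevant here.

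For $k=2$, write $p=(v,1-v)$, index $\mathbf N=(j,n-j)$ by $j$, and put $B_j(v)=\binom njv^j(1-v)^{n-j}$. Conditioning on the number $M$ of all $n+1$ observations in the first cell, we get from (2)
$$\sum_{j=0}^ng_jB_j(v)\{\mu_j(v)-c\}=\frac1{n+1}\sum_{M=1}^n\binom{n+1}MK(M)(g_{M-1}-g_M)\,v^M(1-v)^{n+1-M}.\tag{5}$$
Let $\mathcal V$ be the space of polynomials of degree at most $n+1$ that vanish at 0 and 1. Define a linear functional $\Lambda$ on $\mathcal V$ by
$$\Lambda\big(v^M(1-v)^{n+1-M}\big)=\lambda_M:=\Big\{\binom{n+1}MK(M)\Big\}^{-1},\qquad1\le M\le n.$$
It maps (5) to $(g_0-g_n)/(n+1)$. Its kernel therefore consists exactly of the polynomials (5) with $g_0=g_n=0$. Also, for $1\le j\le n-1$,
$$\Lambda\big(B_j(\mu_j-c)\big)=0,\qquad\Lambda(vB_j)>0,\qquad\Lambda\big((1-v)B_j\big)>0.\tag{6}$$

**Definition 2** The functional $\Lambda$ is positive if $\Lambda(f)\ge0$ for every $f\in\mathcal V$ that is nonnegative on $[0,1]$.

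**Lemma 3** *$\Lambda$ is positive if and only if $(r-2)(s-2)\le4$.*

*Proof* By reflection, assume $r\le s$. With $t=v/(1-v)$, the members of $\mathcal V$ are $v(1-v)^nP(t)$ with $\deg P\le n-1$. A polynomial that is nonnegative on $[0,\infty)$ has the form $P_1^2+P_2^2+t(P_3^2+P_4^2)$ (Pólya and Szegő 1976, Part VI, No. 45), and the leading terms cannot cancel. So $\Lambda$ is positive if and only if
$$H_1=(\lambda_{i+j+1})_{0\le i,j\le(n-1)/2}\quad\text{and}\quad H_2=(\lambda_{i+j+2})_{0\le i,j\le(n-2)/2}$$
are nonnegative definite.

Compare $\Lambda$ with the positive functional $f\mapsto c^{-1}\int_0^1f(v)(1-v)^{-1}dv$. The corresponding numbers equal $\lambda_M$ for $M\ge r$ and are smaller than $\lambda_M$ for $M<r$. Increasing a diagonal entry preserves nonnegative definiteness. Hence $H_1$ is nonnegative definite for $r\le2$, and $H_2$ is so for $r\le3$. This settles $r\le2$.

Let $r\ge3$ and $\Lambda_0(Q)=\Lambda(v^r(1-v)^sQ(t))/\lambda_r$. Then
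$$\Lambda_0(t^j)=\prod_{i=1}^j\frac{r+i}{s-i}\quad(0\le j<s),\qquad\Lambda_0(t^{-j})=\prod_{i=1}^j\frac{s+i}{r-i}\quad(0\le j<r).\tag{7}$$
Put
$$Q_1=t-\frac{r+1}{s-1},\qquad Q_2=t^2-\frac{2(r+2)}{s-3}\,t+\frac{(r+1)(r+2)}{(s-2)(s-3)},$$
where $Q_2$ is used only if $s\ge5$. Let $D=(r+5)(s-1)+2(r-1)$. Substitution in (7) shows that $1,Q_1,Q_2$ are orthogonal under $\Lambda_0$, and that
$$\Lambda_0(Q_1^2)=\frac{(n+1)(r+1)}{(s-1)^2(s-2)},\qquad\Lambda_0(Q_2^2)=\frac{2n(n+1)(r+1)(r+2)}{(s-1)(s-2)^2(s-3)^2(s-4)},$$
$$\Lambda_0(t^{-1}Q_1)=-\frac{2(n+1)}{(r-1)(s-1)},\qquad\Lambda_0(t^{-1}Q_2)=\frac{(n+1)D}{(r-1)(s-1)(s-2)(s-3)},$$
$$\Lambda_0(t^{-2})-\Lambda_0(t^{-1})^2=\frac{(n+1)(s+1)}{(r-1)^2(r-2)}.$$
Consequently, the minimum of $\Lambda_0(Q^2)$ is $\kappa A_1$ over $Q\in t^{-1}+\mathrm{span}(1,t)$, and is $\kappa(A_1-A_2)$ over $Q\in t^{-1}+\mathrm{span}(1,t,t^2)$, where
$$\kappa=\frac{n+1}{(r-1)^2(r+1)},\qquad A_1=\frac{(r+1)(s+1)}{r-2}-4(s-2),\qquad A_2=\frac{(s-4)D^2}{2n(r+2)(s-1)}.$$

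*Case 1.* Let $r=3$, so that $A_1=12$. For $s=3,4$, the matrix $H_1$ is a positive multiple of the Gram matrix of $t^{-1},1,t$, and so it is positive definite. For $s=5,6$, the same is true with $t^2$ added, because $A_2$ equals $162/35$ and $242/25$, respectively. For $s\ge7$,
$$A_2=\frac{(s-4)(8s-4)^2}{10(s+2)(s-1)}>\frac{32s(s-4)}{5(s+2)}>12,$$
and $\Lambda$ is not positive.

*Case 2.* Let $r=s=4$. Here $A_1=9/2$, so $H_2$ is positive definite. The vector $(\lambda_1,\dots,\lambda_7)$ is proportional to $(105,15,5,3,5,15,105)$. On symmetric and antisymmetric vectors, $H_1$ splits into positive multiples of
$$\begin{pmatrix}108&20\\20&8\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}102&10\\10&2\end{pmatrix},$$
both of which are positive definite.

*Case 3.* Let $r\ge4$ and $s\ge5$. Then $A_1\le\frac52(s+1)-4(s-2)\le3$. Since $n\le2s-1$,
$$A_2>\frac{(r+5)^2}{r+2}\cdot\frac{s-1}{2n}\ge\frac{27}2\cdot\frac29=3.$$
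So $\Lambda$ is not positive. □

### 3.2 The admissibility criterion

We now show that the two-cell condition decides the whole problem. The induction on the number of cells is in the spirit of the stepwise Bayes method (Brown 1981, 1988).

**Theorem 1** *The predictor $\delta_0$ is admissible if and only if*
$$\frac1r+\frac1s\ge\frac12.$$
*If this condition fails, some predictor has strictly smaller risk for every $F\in\mathcal F$.*

*Proof* The condition is equivalent to $(r-2)(s-2)\le4$.

Suppose it fails. By Lemma 3, there is an $f\ge0$ in $\mathcal V$ with $\Lambda(f)<0$. As $\Lambda(v(1-v))>0$, the polynomial $f+\eta v(1-v)$ lies in the kernel of $\Lambda$ for some $\eta>0$. It thus equals (5) for some $g$ with $g_0=g_n=0$. For this $g$, we have $\sum g_j^2B_j(v)\le Cv(1-v)$ with a constant $C$. For small $\varepsilon>0$, it follows that
$$\Delta_{(v,1-v)}(\varepsilon g)\ge\varepsilon\eta\,v(1-v)$$
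and that $\delta_0-\varepsilon g_j\in[0,1]$ for all $j$. Enumerate the rationals as $y_1,y_2,\dots$, let $N(y)$ be the number of sample values below $y$, and put $\gamma=\varepsilon\sum_i2^{-i}g_{N(y_i)}$. The gain (1) is concave in $\gamma$, and $0<F(y_i)<1$ for some $i$. Hence $\Delta_F(\gamma)>0$ for every $F\in\mathcal F$.

Now suppose the condition holds, with $r\le s$. Then $\Lambda$ is positive, and either $r\le3$ or $r=s=4$. By Lemma 2, it suffices to prove that $\Delta_p(g)\ge0$ for all $p$ implies $g=0$. We use induction on $k$. For $k=1$, we have $\Delta_p(g)=-g^2$. Let $k\ge2$. Setting one $p_i$ equal to zero and using the induction hypothesis, we may restrict (4) to vectors $\mathbf N$ with positive entries.

Let $\rho_l$ be the measure on probability vectors $q=(q_1,\dots,q_l)$ given by
$$q_a=u_a\prod_{b<a}(1-u_b),\qquad u_l=1,\qquad d\rho_l=\prod_{a<l}\frac{du_a}{1-u_a}\quad(0<u_a<1).$$
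For positive counts $n_1,\dots,n_l$, the measure $\prod q_a^{n_a}\,d\rho_l$ is finite. After normalization, the $u_a$ are independent, and
$$E\,u_a=\frac{n_a+1}{n_a+\dots+n_l+1}.\tag{8}$$

Choose $1\le i<k$ and substitute
$$p=\big(vq_i',\dots,vq_1',\,(1-v)q_1,\dots,(1-v)q_{k-i}\big)$$
in (4). Integration against $\rho_i(dq')\rho_{k-i}(dq)$ gives
$$\sum_{\mathbf N}w_{\mathbf N}B_j(v)\big[2g_{\mathbf N}\{\mu_j(v)-c+\zeta_{\mathbf N}(v)\}-g_{\mathbf N}^2\big]\ge0.$$
Here $j=N_1+\dots+N_i$ lies between 1 and $n-1$, the $w_{\mathbf N}$ are positive constants, and $\mu_j+\zeta_{\mathbf N}$ is the mean of (3) under the normalized measure. The left side belongs to $\mathcal V$. Applying $\Lambda$ and using (6), we obtain
$$\sum_{\mathbf N}w_{\mathbf N}\Lambda(B_j)\,g_{\mathbf N}^2\le2\sum_{\mathbf N}w_{\mathbf N}\,g_{\mathbf N}\,\Lambda(B_j\zeta_{\mathbf N}).\tag{9}$$
Since $\Lambda(B_j)>0$, it remains to choose $i$ so that the right side is at most zero. By (3) and (8), $\zeta_{\mathbf N}=0$ when $X_r$ lies in cell $i$ or $i+1$, while
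$$\zeta_{\mathbf N}(v)=\frac{s(1-v)}{(s+1)(n-j+1)}\quad\text{when $X_r$ is the smallest value in cell }i+2.\tag{10}$$

*Case 1.* If $k=2$ or $r\le2$, take $i=1$. All $\zeta_{\mathbf N}$ vanish.

*Case 2.* If $k\ge r\ge3$, take $i=r-2$. Then $X_r$ lies beyond cell $i+1$ exactly for $\mathbf N$ in $\mathcal E=\{N_1=\dots=N_{r-1}=1\}$. By (10) and (6), $\Lambda(B_j\zeta_{\mathbf N})$ is the same positive number throughout $\mathcal E$. Divide (4) by $p_1\cdots p_{r-1}$, let these probabilities tend to zero, and integrate $(p_r,\dots,p_k)$ against $\rho_{k-r+1}$. By the product form of the measures $\rho_l$, the resulting weights are proportional to $w_{\mathbf N}$. So
$$\sum_{\mathbf N\in\mathcal E}w_{\mathbf N}\Big[2g_{\mathbf N}\Big(\frac1{s+1}-c\Big)-g_{\mathbf N}^2\Big]\ge0.$$
As $c>1/(s+1)$, we get $\sum_{\mathcal E}w_{\mathbf N}g_{\mathbf N}\le0$. Thus $\mathcal E$ contributes at most zero to the right side of (9).

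The value $X_r$ can lie before cell $i$ only if $r=s=k=4$ and $\mathbf N=(4,1,1,1)$. In that case the construction is symmetric under reflection, and the reflected argument shows that this term is also at most zero.

*Case 3.* The remaining case is $r=s=4$, $k=3$. Divide (4) by $p_2$, let $p\to(v,0,1-v)$, and integrate against $dv$. For $\mathbf N=(j,1,6-j)$, the normalized mean of $v$ is $(j+1)/8$, and hence the mean of (3) is $1/2=c$. So $g_{\mathbf N}=0$ whenever $N_2=1$. Next divide (4) by $p_1p_2^2$ and let $p\to(0,0,1)$. This gives
$$2g_{(1,2,4)}\big(\tfrac15-\tfrac12\big)-g_{(1,2,4)}^2\ge0,$$
so $g_{(1,2,4)}\le0$. With $i=1$, the vector $(1,2,4)$ gives the only remaining term on the right of (9), and by (10) that term is at most zero. □

*Example 1* The predictor $\delta_0$ is always admissible for the two smallest and the two largest order statistics. For the third smallest, it is admissible exactly when $n\le8$. For the median of a sample of odd size, the prediction $1/2$ is admissible exactly when $n\le7$.

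### 3.3 Exchangeable observations

The formula $P(W>X_r)=\delta_0$ requires only exchangeability. The next result shows that every improvement must use more than this.

**Theorem 2** *For any $n$ and $r$, if $\delta$ has risk no larger than that of $\delta_0$ under every exchangeable law of the $n+1$ observations without ties, then $\delta\equiv\delta_0$.*

*Proof* A random permutation of a fixed $z$ is exchangeable. Hence, for all $z$,
$$\sum_{j=0}^n\big[2\gamma(z^j)\{I(j<r)-c\}-\gamma(z^j)^2\big]\ge0.\tag{11}$$
Fix $x\in\mathcal X$, and take large finite sets $A_1$ to the left of $x_1$ and $A_2$ to the right of $x_n$. Colour each $A\subset A_1\cup A_2$ with $|A|\le n$ by the list of rounded values $\gamma(A\cup D)$, where $D\subset\{x_1,\dots,x_n\}$ and $|D|=n-|A|$. Apply Lemma 1 with $m=n+1$, and pass to a limit as the rounding error tends to zero. We obtain numbers $g_i(D)$, $0\le i\le n-|D|$, such that (11) holds with $g_i(D)$ in place of $\gamma$ for samples consisting of $i$ left points, the set $D$, and $n-|D|-i$ right points. Moreover, $g_0(\{x_1,\dots,x_n\})=\gamma(x)$.

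We show that all $g_i(D)$ vanish, by induction on $d=|D|$. Assume this for proper subsets of $D$, and write $g_i=g_i(D)$. For $z$ consisting of $M$ left points, $D$, and $n+1-d-M$ right points, (11) reads
$$2K(M)g_{M-1}-Mg_{M-1}^2-2K(M+d)g_M-(n+1-d-M)g_M^2\ge0.$$
Here $0\le M\le n+1-d$, and undefined terms have zero coefficients. The inequality for $M=0$ gives $g_0\le0$. For $1\le M\le n-d$, it shows that $g_{M-1}\le0$ implies $g_M\le0$. Starting from the other end gives $g_i\ge0$ for all $i$. Thus all $g_i$ vanish, and the case $d=n$ gives $\gamma(x)=0$. □

## 4 Improvement by location-scale equivariant predictors

The predictor in Theorem 1 uses fixed thresholds. To obtain a function of $T$, we must build thresholds from the data, and the observations used for this purpose affect the conditional mean of $F(X_r)$. The following choice keeps that effect under control.

**Definition 3** A frame is a triple of sample values $\xi_1<\xi_2<\xi_3$ whose threshold $\tau=2\xi_2-\xi_3$ satisfies $\tau<\xi_1$. Its count $N$ is the number of sample values below $\tau$.

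Define
$$g_{r-2+i}=(-1)^{i+1}\binom3i\Big(\frac sr\Big)^i\Big/\binom{n-3}{r-2+i},\qquad i=0,1,2,3,$$
and let $g_N=0$ for all other $N$.

**Theorem 3** *Suppose $1/r+1/s\le1/10$. For all sufficiently small $\varepsilon>0$, depending only on $r$ and $s$, the predictor*
$$\delta=\delta_0-\varepsilon\sum_{\mathrm{frames}}g_N$$
*is location-scale equivariant, and $R(\delta,F)<R(\delta_0,F)$ for every $F\in\mathcal F$.*

*Proof* Location-scale transformations preserve frames and their counts, and $\delta$ takes values in $[0,1]$ for small $\varepsilon$. We shall find $\eta>0$, independent of $F$, such that
$$E_F\sum_{\mathrm{frames}}g_N\{F(X_r)-c\}\ge\eta\,E_F\sum_{\mathrm{frames}}g_N^2.\tag{12}$$

By symmetry, it suffices to consider the term in which $\xi_1,\xi_2,\xi_3$ are the first three unordered observations. Condition on $\xi_2,\xi_3$ and on the event $\tau<\xi_1<\xi_2$. Put $v=F(\tau)<1$. Then $N$ is binomial with parameters $n-3$ and $v$. Given $N\ge r$, the mean of $F(X_r)$ is $vr/(N+1)$. Given $N=r-i$, $i=1,2$, write this mean as $v+(1-v)\alpha_i$.

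To bound $\alpha_i$, map the observations above $\tau$ to $(0,1)$ by $y\mapsto(F(y)-v)/(1-v)$, and let $a$ be the image of $\xi_2$. The image of $\xi_1$ is uniform on $(0,a)$. The $s-4+i$ other observations above $\tau$, apart from the frame, are independent and uniform on $(0,1)$. If $L_i$ of them fall below $a$, then $(0,a)$ contains $L_i+1$ independent uniform points. Hence
$$\alpha_i=i\,a\,E\{1/(L_i+2)\}.$$
This includes the case $i=2$, $L_2=0$, in which $X_r=\xi_2$. The variable $L_2$ is stochastically larger than $L_1$. Also, $\alpha_1$ is at most the expected minimum of $s-2$ uniform variables on $(0,1)$. Therefore
$$\alpha_2\le2\alpha_1,\qquad0\le\alpha_1\le1/(s-1).\tag{13}$$

Put
$$t=\frac{sv}{r(1-v)},\qquad\beta=\frac{n+1}{s(r+1)},\qquad\beta'=\frac{2(n+1)}{s(r+2)}\le2\beta.$$
For $N=r-2,\dots,r+1$, the conditional means of $\{F(X_r)-c\}/\{c(1-v)\}$ are, respectively,
$$t-1+\alpha_2/c,\qquad t-1+\alpha_1/c,\qquad t-1-\beta t,\qquad t-1-\beta't.$$
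The products of $g_N$ with the binomial probabilities are $v^{r-2}(1-v)^{s-2}$ times $-1,\,3t,\,-3t^2,\,t^3$. So the conditional mean of $g_N\{F(X_r)-c\}$ is $cv^{r-2}(1-v)^{s-1}P(t)$, where by (13)
$$P(t)\ge(t-1)^4+\alpha(3t-2)+\beta t^3(3-2t),\qquad\alpha=\alpha_1/c.\tag{14}$$
The hypothesis gives $0<\beta\le1/9$ and $0\le\alpha\le(1/r+1/s)\,s/(s-1)\le1/9$.

On $[0,2/3)$, the minimum of $(1-t)^4/(2-3t)$ is $256/2187$, attained at $t=5/9$, and this exceeds $1/9=243/2187$. Hence $P(t)\ge\frac{13}{256}(t-1)^4$ for $t\le2/3$. The same calculation with $1/t$ gives this bound for $t\ge3/2$. Between these values, $P(t)\ge(t-1)^4+\beta t^3(3-2t)>0$. Thus $P(t)\ge\eta_1(1+t)^4$ for all $t\ge0$, with $\eta_1>0$ depending only on $r$ and $s$.

The conditional mean of $g_N^2$ is at most a constant times $v^{r-2}(1-v)^{s-2}(1+t)^3$. Since $(1-v)(1+t)\ge\min(1,s/r)$, (12) follows. By (1), (12) and the Cauchy–Schwarz inequality,
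$$R(\delta_0,F)-R(\delta,F)\ge\Big\{2\varepsilon\eta-\varepsilon^2\binom n3\Big\}E_F\sum_{\mathrm{frames}}g_N^2.$$

It remains to see that the last expectation is positive. The support of $F$ has no isolated points, so it contains points $y<y'$ with $F(2y-y')>0$. With positive probability, $\xi_1<\xi_2$ are close to $y$ and $\xi_3$ is close to $y'$. They then form a frame with $0<v<1$, and $N=r$ has positive conditional probability. □

*Example 2* Take $n=199$ and $r=180$, so that $(-\infty,X_r]$ is the usual 90% conformal prediction set. By Theorem 3, some function of $T$ estimates its conditional coverage with smaller mean squared error than the constant $0.9$, for every continuous population.

## 5 Predicting all exceedances together

### 5.1 The smallest sample size

Predicting $Y_1,\dots,Y_n$ together amounts to giving a probability vector $q=(q_0,\dots,q_n)$ for $J$. Let $e_0,\dots,e_n$ be the unit vectors. We use the loss $\|q-e_J\|^2$, where the norm comes from any inner product on the vectors with sum zero. This includes the Brier loss, for which the norm is the usual one, and the loss $\sum_r(\delta_r-Y_r)^2$, where $\delta_r=\sum_{j\ge r}q_j$.

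The best constant predictor is the uniform vector $u$. The gain of $q(X)=u+\omega(X)$ over $u$ is
$$E\big[2\langle\omega(X),e_J-u\rangle-\|\omega(X)\|^2\big].\tag{15}$$

**Definition 4** For $2\le j\le n-2$, gap $j$ of $x$ is central if $x_j<(x_{j-1}+x_{j+2})/2\le x_{j+1}$. We denote the indicator of this event by $I_j(x)$.

**Lemma 4** *For every $z=(z_0<\dots<z_n)$, we have $I_j(z^j)=I_j(z^{j-1})+I_j(z^{j+1})$.*

*Proof* In all three samples, the midpoint is $(z_{j-2}+z_{j+2})/2$. The three indicators state that it lies in $(z_{j-1},z_{j+1}]$, $(z_j,z_{j+1}]$ and $(z_{j-1},z_j]$, respectively. □

**Theorem 4** *A location-scale equivariant predictor with strictly smaller risk than $u$ for every $F\in\mathcal F$ exists if and only if $n\ge4$. For $n\ge4$, it can be chosen to be no worse than $u$ under every exchangeable law without ties.*

*Proof* Let $n\ge4$. By Lemma 4, the conditional law $\pi$ of $J$ given $I_2(X)=1$ belongs to the closed convex set of probability vectors with $\pi_2=\pi_1+\pi_3$. This set does not contain $u$. Let $q^*$ be the projection of $u$ onto it. Predict $q^*$ if $I_2(X)=1$, and $u$ otherwise. The gain is
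$$P(I_2=1)\big\{\|u-\pi\|^2-\|q^*-\pi\|^2\big\}\ge P(I_2=1)\,\|u-q^*\|^2.$$
For $F\in\mathcal F$ this is positive, since two observations may fall near one support point and all the others near a larger one.

For $n\le2$, all equivariant predictors are constant. Let $n=3$. An equivariant predictor has the form $u+\omega(\tau)$, where $\tau=\log\{(X_3-X_2)/(X_2-X_1)\}$. Suppose (15) is nonnegative for all $F$. We show that $\omega=0$ almost everywhere, so that there is no gain at any absolutely continuous $F$.

Choose $L_i\to\infty$ with $L_{i+1}/L_i\to\infty$, such that the averages of $\omega$ and $\|\omega\|^2$ over $[L_i,2L_i]$ and over $[-2L_i,-L_i]$ converge. Let $G_m$ be the law of $e^{-S}$, where an index $i$ is uniform on $\{m+1,\dots,2m\}$ and $S$ is then uniform on $[L_i,2L_i]$. Under $G_m$, the indices of the four observations are distinct with probability tending to one, and they then determine $J$. If the sample has indices $i<j<k$, then
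$$\tau=\log(e^{-S_i}-e^{-S_j})-\log(e^{-S_j}-e^{-S_k}).$$
As a function of $S_j$, this equals $S_j+o(L_j)$ and has derivative $1+o(1)$, uniformly as $m\to\infty$. Its conditional law is therefore within $o(1)$, in total variation, of the uniform law on $[L_j,2L_j]$. Since $J$ is uniform, the linear term in (15) tends to zero. So the averages of $\|\omega\|^2$ over $[L_i,2L_i]$ must tend to zero. The law $G_m'$ of $1-e^{-S}$ gives the same conclusion for $[-2L_i,-L_i]$.

Now take $F=\frac12(1-\varepsilon)(G_m+G_m')+\varepsilon H$, where $H$ is uniform on a compact subinterval of $(0,1)$, and let $m\to\infty$. Samples with at least two values from the same outer component contribute $o(1)$ to (15), by the same total variation argument. Samples with at least two values from $H$ contribute $O(\varepsilon^2)$.

The remaining samples have one value from each component. Given the outer values, the law of $\tau$ converges in total variation to that of $\tau_H=\log\{(1-V)/V\}$, where $V\sim H$. If $W$ comes from an outer component, $J$ is determined by the outer values and is uniform on $\{0,1,2,3\}$. It follows that
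$$0\le-\tfrac32\varepsilon\,E\|\omega(\tau_H)\|^2+O(\varepsilon^2).$$
Letting $\varepsilon\to0$ and varying $H$ completes the proof. □

*Example 3* For the loss $\sum_r(\delta_r-Y_r)^2$, the projection is explicit. Whenever $X_2<(X_1+X_4)/2\le X_3$, replace the first four plotting positions $(1,2,3,4)/(n+1)$ by
$$(1.1,\ 1.8,\ 3.2,\ 3.9)/(n+1).$$
This lowers the total risk by exactly $P(I_2=1)/\{10(n+1)^2\}$. For $4\le n\le7$, every coordinate is admissible by Theorem 1, so this is a Stein phenomenon.

### 5.2 The size of the improvement

We now use the Brier loss. Let $\pi_j=F(X_{j+1})-F(X_j)$, with $X_0=-\infty$ and $X_{n+1}=\infty$. If $F$ were known, the best predictor would be $\pi=(\pi_0,\dots,\pi_n)$. The excess risk of $q$ is $\mathcal R(q,F)=E_F\|q(X)-\pi\|^2$, and
$$\mathcal R(u,F)=\frac n{(n+1)(n+2)}.$$

**Theorem 5** *There are location-scale equivariant predictors $q_n$, $n\ge4$, such that*

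(i) *$q_n$ is no worse than $u$ under every exchangeable law without ties, and is strictly better for every $F\in\mathcal F$;*

(ii) *$\mathcal R(q_n,F)/\mathcal R(u,F)\to0$ for every absolutely continuous $F$.*

*Proof* We combine a correction $b$ that is always safe with a correction $a$ that is efficient when $F$ has a density. The gain of $b$ will pay for switching between them.

For $w\in\mathbb R^{n+1}$, put
$$\ell(w,j)=2w_j-\frac1{n+1}\sum_i(2w_i+w_i^2).$$
This is $n+1$ times the reduction in loss from using $u+w/(n+1)$ instead of $u$, and it is concave in $w$. For a function $w(x)$, put $\Gamma_w(z)=(n+1)^{-1}\sum_j\ell(w(z^j),j)$. Under any exchangeable law without ties, the reduction in risk is $E\,\Gamma_w(Z)/(n+1)$. We shall take $q_n$ to be the projection of $u+w/(n+1)$ onto the probability simplex, which cannot increase the loss.

*Step 1: construction.* Let $y$ be an increasing tuple of any length $l$, with gaps $d_j=y_{j+1}-y_j$. Put $h=\lceil\log n\rceil$. For $h<j<l-h$, define
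$$R_j=\#\{i:|i-j|\le h,\ d_i\ge d_j\},\qquad a_j(y)=\log\frac{2h+1}{R_j}-1,$$
and let $a_j(y)=0$ otherwise. Let $C(y)$ be the number of central gaps of $y$ divided by $n+1$, and let
$$S(y)=\frac1{n+1}\Big[2\sum_ja_j(y^j)-\sum_j\{2a_j(y)+a_j(y)^2\}\Big].$$
Put $\theta(y)=\phi(\min\{S(y),C(y)\})$, where $\phi$ equals 0 up to $1/8$, equals 1 from $1/4$ on, and is linear in between. For $x\in\mathcal X$, define
$$b(x)=\frac19\sum_{j=2}^{n-2}I_j(x)(e_j-e_{j-1}-e_{j+1}),\qquad w=\theta a+(1-\theta)b.$$
For $n$ below an absolute constant $n_0$, chosen in Step 2, we take $w=b$ instead.

*Step 2: proof of* (i). Lemma 4 gives $\sum_jb_j(z^j)=0$. Also, $\sum_ib_i=-(n+1)C/9$, and $\|b\|^2\le(n+1)C/9$ by the triangle inequality. Hence
$$\Gamma_b(z)\ge\frac1{9(n+1)}\sum_jC(z^j)\ge0.\tag{16}$$
We have $|a_j|\le h$. After renumbering, deleting one point changes $O(h)$ terms in the sums defining $S$, and $O(1)$ terms in $C$. Uniformly in $z$ and $j$, therefore,
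$$|S(z^j)-S(z)|+|C(z^j)-C(z)|+|\theta(z^j)-\theta(z)|+|\Gamma_a(z)-S(z)|=O(h^3/n).\tag{17}$$

If $\theta(z^j)=0$ for all $j$, then $\Gamma_w(z)=\Gamma_b(z)$. Otherwise, $S(z)$ and all $C(z^j)$ are at least $1/8-O(h^3/n)$. The values of $\ell$ at $a$ and $b$ are $O(h^2)$. So concavity, (16) and (17) give
$$\Gamma_w(z)\ge\theta(z)\Gamma_a(z)+\{1-\theta(z)\}\Gamma_b(z)-O(h^5/n)\ge\frac1{72}-O(h^5/n).$$
Choose $n_0$ so that this is positive for $n\ge n_0$. Then $\Gamma_w\ge0$ everywhere, and $\Gamma_w>0$ wherever $\Gamma_b>0$. The latter event has positive probability under every $F\in\mathcal F$, because $P_F(I_2=1)>0$.

*Step 3: proof of* (ii). Let $F$ be absolutely continuous, with quantile function $Q$, and put $U_i=F(X_i)$. Then $0<Q'<\infty$ almost everywhere. Let $j$ be uniform on $\{1,\dots,n\}$ and independent of the data. For convergence in probability, we may disregard the $O(h)$ indices near the ends.

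For $|k|\le h+2$, the variable $U_{j+k}$ has density at most one, and $U_{j+k}-U_j\to0$ in probability. Differentiability of $Q$ gives $d_{j+k}/\pi_{j+k}-Q'(U_{j+k})\to0$ in probability, and Lusin's theorem gives the same for $Q'(U_{j+k})-Q'(U_j)$. Thus, for each $\varepsilon>0$,
$$\max_{|k|\le h+2}P\Big(\Big|\frac{d_{j+k}}{Q'(U_j)\,\pi_{j+k}}-1\Big|>\varepsilon\Big)\to0.\tag{18}$$
The $\pi_i$ are distributed as independent exponential variables divided by their sum. By (18), Markov's inequality and the Glivenko–Cantelli theorem within the window, $R_j/(2h+1)-e^{-(n+1)\pi_j}\to0$ in probability. The same argument applies to gap $j$ of $X^j$, whose length is $d_j+d_{j+1}$. Hence, in probability,
$$1+a_j(X)-(n+1)\pi_j\to0,\qquad1+a_j(X^j)-(n+1)(\pi_j+\pi_{j+1})\to0.\tag{19}$$

Among any $h+1$ consecutive indices $i$, at most $m$ have $R_i\le m$, as one sees by considering the shortest of their gaps. So, for $t>1$, at most $4ne^{-t}$ indices have $1+a_i(X)\ge t$. It follows that $a_j(X)$, like $(n+1)\pi_j$, has bounded fourth moments, and the first limit in (19) holds in mean square. Since $1+a_j\ge0$, the negative part of the second expression in (19) is uniformly integrable and tends to zero in mean. The law of large numbers for the exponential variables now gives
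$$\frac1{n+1}\sum_i\{2a_i(X)+a_i(X)^2\}=1+o_P(1),\qquad\frac1{n+1}\sum_ia_i(X^i)\ge1-o_P(1).$$
Thus $S(X)\ge1-o_P(1)$.

By (18), $I_j(X)=I_j(U)$ with probability tending to one. The law of large numbers for 2-dependent sequences then shows that $C(X)$ tends in probability to $P(|E_1-E_3|<E_2)=1/2$, where the $E_i$ are independent standard exponential variables. Therefore $P(\theta(X)=1)\to1$.

By (19), $1+w_j(X)-(n+1)\pi_j\to0$ in probability. As $|w_j|\le|a_j|+1$, this also holds in mean square. The index 0 contributes only $O(n^{-2})$ to the excess risk, and so
$$\mathcal R(q_n,F)\le\frac1{(n+1)^2}\,E_F\sum_{i=0}^n\{1+w_i(X)-(n+1)\pi_i\}^2=o(1/n).\qquad\square$$

## 6 Discussion

In the exceedance problem of Zhou and Nayak (2015), the maximal invariant $T$ is useful even when the population is completely unknown. Passing from the location-scale group to the group of all increasing transformations can increase the risk at every continuous population. For a single exceedance, the improvement depends on independence. For the full rank it holds under exchangeability, and asymptotically it amounts to the entire excess risk at every population with a density.

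Theorem 1 is a complete classification among all predictors, but the corresponding classification among functions of $T$ is incomplete. An equivariant improvement exists when $1/r+1/s\le1/10$ and does not exist when $1/r+1/s\ge1/2$. We do not know the boundary between these ranges. The predictors of Theorems 1 and 3 were designed to prove domination, and we make no claim that their gains are large. Finding the largest possible gain for one exceedance, and treating censored samples, are natural further problems.
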